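\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cost}{\mathrm{cost}}

\title{Complexity of theorem proving in logic programming: the price of eliminating existential variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
An existential variable occurs in the body of a clause but not in its head. We show that such variables cannot in general be eliminated at polynomial cost. We consider pure Horn clause programs that receive a finite structure as a list of $N$ facts, over constants that they do not mention. The cost of a query is the size of its smallest proof or finitely failed SLD-tree, under any selection rule and without tabling. Every Datalog query has a program of polynomial cost with one existential variable. Without existential variables, a homomorphism-closed query has polynomial cost if and only if it is a finite union of conjunctive queries. The optimal cost is then $N^{\Theta(\log N)}$ for graph connectivity and at least $2^{N^{\Omega(1)}}$ for path systems. With existential variables, polynomial cost forces a homomorphism-closed query to be preserved by an existential pebble game. Hence the complement of a finite-template constraint satisfaction problem has polynomial cost exactly when it is definable in Datalog.

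\keywordname{ Logic programming, existential variables, coinductive tree, finite failure, lower bounds, Datalog, pebble games.}
\end{abstract}

\section{Introduction}

We begin with two recursive programs whose input is a set of facts about $\mathtt{edge}$, $\mathtt{rule}$, $\mathtt{source}$ and $\mathtt{target}$.

\begin{example}\label{ex:gc}
The program GC searches a graph for a path from a source to a target:\\
$1.\ \mathtt{connected(x,x)}\gets$\\
$2.\ \mathtt{connected(x,y)}\gets\mathtt{edge(x,z),\ connected(z,y)}$\\
$3.\ \mathtt{goal}\gets\mathtt{source(x),\ target(y),\ connected(x,y)}$
\end{example}

\begin{example}\label{ex:ps}
The program PS does the same for Cook's path systems~\cite{Cook}:\\
$1.\ \mathtt{reach(x)}\gets\mathtt{source(x)}$\\
$2.\ \mathtt{reach(z)}\gets\mathtt{rule(x,y,z),\ reach(x),\ reach(y)}$\\
$3.\ \mathtt{goal}\gets\mathtt{target(x),\ reach(x)}$
\end{example}

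In both programs, recursion passes through \emph{existential} variables, which occur in the body of a clause and not in its head. Komendantskaya and Power~\cite{KP16,KP18} identified these variables as the main obstacle to modelling theorem proving in logic programming. In their absence, term-matching is enough to evaluate a ground query, as it is in term rewriting and in type class resolution. In their presence, the lax semantics of coinductive trees has to be rebuilt. This raises a question that the semantics leaves open. Are existential variables a matter of style, or do they make programs more powerful?

They can often be removed by program transformation~\cite{AL,PP}. In our examples, if the facts are passed to the program as a list, it can run through that list in search of a value for each existential variable. So the answer has to be quantitative.

We take the \emph{cost} of a query to be the size of its smallest proof if it has one, and the size of its smallest finitely failed SLD-tree otherwise. The selection rule is arbitrary. Thus cost bounds from below the running time of every control strategy that justifies its answers by such trees. Programs may use any auxiliary predicate and function symbols. They may not use cut, negation, disequality or tabling. The elements of the input are constants unknown to the program, or equivalently universally quantified variables. This is the theorem-proving reading of a query in~\cite{KP16}.

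In this setting we prove three results.
\begin{enumerate}
\item Every Datalog query has a program of polynomial cost with a single existential variable (Theorem~\ref{thm:upper}). The selection rule is computable in polynomial time, though it is not Prolog's leftmost rule.
\item A homomorphism-closed query has a program of polynomial cost without existential variables if and only if it is a finite union of conjunctive queries (Theorem~\ref{thm:main}). So, for Datalog queries, existential variables can be removed at polynomial cost exactly when recursion can be removed altogether. On $N$ facts, their removal costs $N^{\Theta(\log N)}$ for GC and at least $2^{N^{\Omega(1)}}$ for PS (Theorem~\ref{thm:rates}).
\item A homomorphism-closed query with any program of polynomial cost is preserved by an existential pebble game (Theorem~\ref{thm:pebble}). For complements of finite-template constraint satisfaction problems, the converse of the first result follows (Corollary~\ref{cor:csp}).
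\end{enumerate}

The source of the lower bounds is laxness. In the semantics of~\cite{KP16}, substitution can add branches to a coinductive tree but cannot remove any. A program can thus exploit the equality of two inputs, but never their inequality. That suggests a link with monotone complexity, where connectivity and path systems are known to need large formulas~\cite{KW,RM}. Monotone circuits have also been used to limit the expressive power of Datalog~\cite{ACY,FV}. The form of our second and third results has precedents in Rossman's work on homomorphism preservation~\cite{Ros08,Ros17} and in the monotone complexity of constraint satisfaction~\cite{CO,GKRS}.

Those results do not bound cost. A coinductive tree may be enormous or infinite and still contain a small proof or a small witness of failure, which a non-monotone control strategy is free to find. The closest results about control are those of Bessiere et al.~\cite{BKNW} and Gwynne and Kullmann~\cite{GK}. They relate monotone circuits to unit propagation, and to bounded generalisations of it, on a fixed propositional formula of polynomial size. A logic program provides no such formula, as different queries may use different parts of an infinite search space. Its case distinctions may also be nested to any depth.

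We overcome this by observing that, if all proofs are small, then few proof steps can be common to a large fraction of any given set of queries. We combine that observation with the method of lifting~\cite{GGKS,GPW,LMMPZ,RM}, indicating below which parts we borrow.

Section~\ref{sec:back} fixes terminology, and Section~\ref{sec:upper} gives the upper bound. Section~\ref{sec:tab} turns finite failure into a combinatorial object. We analyse that object for programs without existential variables in Section~\ref{sec:non}, and for all programs in Section~\ref{sec:all}.

\section{Background: proofs, failures and games}\label{sec:back}

A \emph{logic program} $P$ is a finite set of Horn clauses. It is \emph{non-existential} if every variable in the body of a clause occurs in the head of that clause. A \emph{proof} is a finite tree of atoms in which each node, together with its children, is an instance of a clause. Its size is the length of the corresponding SLD-refutation~\cite{Llo}. In an \emph{SLD-tree}, an arbitrary atom is selected in each goal, and the goal has one child for each clause whose head unifies with that atom. The tree is \emph{finitely failed} if it is finite and does not contain the empty goal.

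The \emph{coinductive tree} of an atom~\cite{KP16} is its and-or tree under term-matching. Below each atom there is an or-node for each clause whose head matches it, and below that or-node lie the atoms of the instantiated body.

Fix a finite relational signature $\tau$, with arities between $1$ and $r$. A \emph{fact} is a symbol of $\tau$ applied to constants. A \emph{structure} is a finite non-empty set of facts, and its \emph{elements} are the constants in it. Throughout, $\K$ is a class of structures that is closed under homomorphisms: if $A\in\K$ and there is a homomorphism from $A$ to $B$, then $B\in\K$. Facts may also be read as terms, and so collected into lists.

\begin{definition}\label{def:cost}
Consider the atoms $\mathtt{query}(g)$, where $g$ is a non-empty list of facts whose constants do not occur in $P$. The program $P$ \emph{defines} $\K$ if such an atom has a proof exactly when the entries of $g$ form a structure in $\K$.

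The \emph{cost} of the atom is the least number of nodes in a proof or a finitely failed SLD-tree for it, and is infinite if neither exists. We write $\cost_P(N)$ for the greatest cost over lists with at most $N$ entries. We say that $P$ has \emph{polynomial cost} if $\cost_P$ is bounded by a polynomial.
\end{definition}

A \emph{Datalog program} $\Pi$ is a logic program without function symbols or constants, in which no symbol of $\tau$ occurs in a head. It determines the class of structures $A$ for which $\Pi\cup A$ proves $\mathtt{goal}$. We call this a \emph{Datalog class}; it is closed under homomorphisms. A class is \emph{non-recursive} if it is determined by finitely many clauses $\mathtt{goal}\gets F_1,\ldots,F_n$ with all the $F_i$ over $\tau$, i.e., by a finite union of conjunctive queries.

\begin{definition}
An \emph{$h$-strategy} from $A$ to $B$ is a set $\HH$ of partial homomorphisms from $A$ to $B$, each defined on at most $h$ elements, such that
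\begin{itemize}
\item $\HH$ contains the empty map, and
\item if $f\in\HH$ is defined on fewer than $h$ elements and $v$ is an element of $A$ outside its domain, then $\HH$ contains an extension of $f$ to $\mathrm{dom}(f)\cup\{v\}$.
\end{itemize}
It is \emph{hereditary} if it is closed under restriction. We write $A\to_hB$ if there is an $h$-strategy, and $A\Rightarrow_hB$ if there is a hereditary one.
\end{definition}

These are the winning strategies in the existential game with $h$ rounds and in the existential game with $h$ pebbles, respectively. We say that $\K$ is \emph{closed under} one of these relations if $B\in\K$ whenever some $A\in\K$ is related to $B$. We need two known facts.

First, if every existential positive sentence of quantifier rank at most $h$ that holds in $A$ also holds in $B$, then $A\to_hB$. Up to equivalence there are finitely many such sentences (see~\cite{Ros08}). So a class that is closed under $\to_h$ is defined by one of them, and is therefore non-recursive.

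Second, let $\K_B$ be the class of structures with no homomorphism to $B$. If, for some $h$, no $A\in\K_B$ satisfies $A\Rightarrow_hB$, then $\K_B$ is a Datalog class~\cite{FV,KV}.

Logarithms are to base $2$, and $|B|$ denotes the number of elements of $B$.

\section{Deciding Datalog queries with one existential variable}\label{sec:upper}

We represent a variable-free clause by a term $\mathtt{r(v,us)}$, where $\mathtt{v}$ is its head and $\mathtt{us}$ is the list of its premises. The following program decides whether $\mathtt{y}$ follows from a list $\mathtt{g}$ of such clauses. Its only existential variable is $\mathtt{z}$.

\begin{example}\label{ex:holds}
The program Holds consists of the clauses\\
$1.\ \mathtt{holds(y,g)}\gets\mathtt{run(g,nil,g,nil,y)}$\\
$2.\ \mathtt{run(cons(x,k),nil,g,t,y)}\gets\mathtt{run(k,g,g,t,y)}$\\
$3.\ \mathtt{run(k,cons(r(v,us),l),g,t,y)}\gets$\\
\hspace*{3em}$\mathtt{gate(us,t,z),\ run(k,l,g,cons(m(v,z),t),y)}$\\
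$4.\ \mathtt{run(nil,nil,g,t,y)}\gets\mathtt{mem(m(y,1),t)}$\\
$5.\ \mathtt{gate(us,t,0)}\gets$\\
$6.\ \mathtt{gate(us,t,1)}\gets\mathtt{all(us,t)}$\\
$7.\ \mathtt{all(nil,t)}\gets$\\
$8.\ \mathtt{all(cons(u,us),t)}\gets\mathtt{mem(m(u,1),t),\ all(us,t)}$\\
$9.\ \mathtt{mem(x,cons(x,l))}\gets$\\
$10.\ \mathtt{mem(x,cons(y,l))}\gets\mathtt{mem(x,l)}$
\end{example}

\begin{theorem}\label{thm:upper}
Every Datalog class is defined by a program of polynomial cost in which only one clause has an existential variable, and that clause has only one. A proof or finitely failed SLD-tree can be found from the query in polynomial time.
\end{theorem}

\begin{proof}
Consider $\mathtt{holds}(y,g)$, where $y$ is ground and $g$ is a list of $n$ variable-free clauses. Select $\mathtt{run}$ atoms for as long as possible. Exactly one clause applies at each step, and the program makes $n$ passes through $g$. The resulting goal consists of atoms $\mathtt{gate}(us_j,t_j,z_j)$ for $1\le j\le n^2$, followed by $\mathtt{mem}(\mathtt{m}(y,\mathtt{1}),t_{n^2+1})$. Here $t_j$ lists the entries $\mathtt{m}(v_i,z_i)$ with $i<j$.

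Call gate $j$ \emph{good} if each of its premises is $v_i$ for some good $i<j$. Since $n$ passes suffice for forward chaining, the heads of the good gates are exactly the consequences of $g$. By induction on $j$, a proof can give $z_j$ the value $\mathtt{1}$ only if gate $j$ is good. Conversely, if $y$ is the head of a good gate, then giving the value $\mathtt{1}$ to the good gates and $\mathtt{0}$ to the others yields a proof of polynomial size.

Suppose $y$ is not the head of a good gate. Select the bad gates in increasing order, and never select a good one. At a bad gate $j$, clause~5 binds $z_j$ to $\mathtt{0}$, and we continue along that branch. On the branch for clause~6, unfold $\mathtt{all}$. This produces $\mathtt{mem}(\mathtt{m}(u,\mathtt{1}),t_j)$ for a premise $u$ whose entries in $t_j$ have all been bound to $\mathtt{0}$. That atom fails after one traversal of $t_j$. When no bad gates remain, the final $\mathtt{mem}$ atom fails for the same reason. The tree has polynomial size, and all our choices can be computed in polynomial time.

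Now let $\Pi$ be a Datalog program. Given a list of facts, form the list containing those facts, as clauses without premises, and all instances of the clauses of $\Pi$ over the arguments of the facts. This takes a fixed number of nested traversals of the input and needs no equality tests. So it can be done in polynomially many steps by deterministic, tail-recursive, non-existential clauses with an accumulator. Finally, call $\mathtt{holds}$ on $\mathtt{goal}$ and this list. \qed
\end{proof}

One can remove $\mathtt{z}$ by replacing clause~3 with its two instances $\mathtt{z}=\mathtt{0}$ and $\mathtt{z}=\mathtt{1}$. This changes no proof. But the program must then commit itself at every gate, whereas Holds can leave the good gates undecided. We shall see that no other way of removing $\mathtt{z}$ avoids an exponential loss.

\section{Modelling finite failure by tableaux}\label{sec:tab}

Let $P$ define $\K$. Fix $A\in\K$ and $B\notin\K$ such that every relation symbol of $A$ occurs in $B$. This last condition holds whenever $A\to_hB$ with $h\ge r$. Fix also an integer $m\ge2$. We construct true and false queries as instances of one template, adapting the standard reduction of~\cite{RM,GKRS}.

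Let $V$ be the set of elements of $A$. A \emph{site} is a member of $V\times\{1,\ldots,m\}$. A \emph{choice} is a set containing exactly one site $(v,i)$ for each $v\in V$, and $U$ denotes the set of all choices. A \emph{colouring} is a function $b$ from sites to elements of $B$.

A \emph{lift} of a fact $\mathsf{R}(v_1,\ldots,v_k)$ of $A$ is an expression $\gamma=\mathsf{R}(e_1,\ldots,e_k)$ in which each $e_j$ is a site of the form $(v_j,i)$. A choice \emph{contains} $\gamma$ if it contains every $e_j$. A colouring $b$ \emph{violates} $\gamma$ if $\mathsf{R}(b(e_1),\ldots,b(e_k))$ is not a fact of $B$. A set $X\subseteq U$ is \emph{refuted} by $b$ if it is empty or all its members contain one and the same lift violated by $b$.

The \emph{template} is the atom $\Gamma=\mathtt{query}(g)$, where $g$ has an entry $\mathsf{R}(z_{\gamma,1},\ldots,z_{\gamma,k})$ for each lift $\gamma$, all these variables being distinct. Its length $N$ is at most $m^r$ times the number of facts of $A$. We instantiate it in two ways, using constants that occur in neither $P$ nor $\Gamma$.
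\begin{itemize}
\item For a choice $a$, put $\theta_a(z_{\gamma,j})=v_j$ if $a$ contains $\gamma$. Otherwise let $\theta_a(z_{\gamma,j})$ be a constant used nowhere else. The resulting structure includes $A$, so $\Gamma\theta_a$ has a proof.
\item For a colouring $b$, put $\theta_b(z_{\gamma,j})=b(e_j)$ if $b$ does not violate $\gamma$. Otherwise send the entry for $\gamma$ to any fact of $B$ with the same relation symbol. The resulting structure is included in $B$, so $\Gamma\theta_b$ has no proof.
\end{itemize}

If $\theta_b(z)\ne\theta_b(z')$, then the set of choices $a$ with $\theta_a(z)=\theta_a(z')$ is refuted by $b$. Indeed, if that set is non-empty, then $z$ and $z'$ stand for the same site, in lifts that all its members contain. One of those two lifts must be violated.

\begin{definition}
A \emph{family of multiplicity $C$} is a set $\F$ of subsets of $U$, containing $U$, such that each choice belongs to at most $C$ members of $\F$. An \emph{$\F$-tableau} for a colouring $b$ is a finite tree labelled by members of $\F$, with root $U$, in which each node is of one of three kinds:
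\begin{itemize}
\item a \emph{deduction} has one child, whose label includes the intersection of two labels, possibly equal, on the path from the root to the node;
\item a \emph{split} has two children, the union of whose labels includes its own;
\item a \emph{leaf} has a label that is refuted by $b$.
\end{itemize}
The tableau is \emph{simple} if it has no deductions and the label of every split is the disjoint union of the labels of its children.
\end{definition}

The family itself may be very large. What we shall use is that, for any non-empty $Q\subseteq U$, at most $C/\varepsilon$ members of $\F$ contain a fraction $\varepsilon$ or more of $Q$.

\begin{proposition}\label{prop:tab}
If $\cost_P(N)\le c$, then there is a family $\F$ of multiplicity $C$ such that every colouring has an $\F$-tableau with at most $C$ nodes, where $C=O((c+N)^3)$. The constant depends only on $P$ and $\tau$. If $P$ is non-existential, the tableaux can be taken to be simple.
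\end{proposition}

\begin{proof}
A \emph{position} is a finite sequence of pairs $(\kappa,i)$, where $\kappa\in P$ and $i$ indexes an atom in the body of $\kappa$. For each position $p$ and clause $\kappa$, take a copy $\kappa^p$ with new variables. Put $L_\epsilon=\Gamma$, and let $L_{p(\kappa,i)}$ be the $i$-th body atom of $\kappa^p$. A \emph{step} is a pair $(p,\kappa)$, and its equation is $L_p=\mathrm{head}(\kappa^p)$. For a set $S$ of steps, let $E(S)$ be the set of their equations. Let $\mathrm{Sub}(S)$ be the set of atoms and terms occurring in $E(S)$, which has size $O(|S|+N)$.

\emph{The family.} For each choice $a$, fix a proof of $\Gamma\theta_a$ with at most $c$ nodes. It gives a set $S_a$ of at most $c$ steps, and a unifier $\sigma_a$ of $E(S_a)$ that extends $\theta_a$. Let $\F$ consist of the following sets, for all positions $p$, all $I\subseteq P$, and all atoms or terms $t,t'$:
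\begin{align*}
[p,I]&=\{a\mid (p,\kappa)\in S_a\text{ for some }\kappa\in I\},\\
[t=t']&=\{a\mid t,t'\in\mathrm{Sub}(S_a)\text{ and }t\sigma_a=t'\sigma_a\},\\
[t<t']&=\{a\mid t,t'\in\mathrm{Sub}(S_a)\text{ and }t\sigma_a\text{ occurs properly in }t'\sigma_a\}.
\end{align*}
We have $[\epsilon,P]=U$, and the multiplicity is $O((c+N)^2)$. We write $[p,\kappa]$ for $[p,\{\kappa\}]$. Observe that $[p(\kappa,i),P]=[p,\kappa]$.

\emph{Failure of unification.} Suppose $E(S)\theta_b$ has no unifier. We claim that a set refuted by $b$ can be obtained from the sets $[p,\kappa]$, for $(p,\kappa)\in S$, by $O((|S|+N)^2)$ deductions.

We use the usual unification closure~\cite{PW}. From $[p,\kappa]$, deduce $[t=t']$ for the equation of that step. Deduce also $[t=t]$ for each expression $t$ in that equation, and $[t<t']$ whenever $t$ is an argument of an expression $t'$ in it. Close under transitivity of $=$ and $<$, under their composites, and under passage from $[f(\bar t)=f(\bar t')]$ to $[t_i=t'_i]$. Each of these is a valid deduction, and there are at most $2|\mathrm{Sub}(S)|^2$ conclusions. The deduced equalities define an equivalence relation on $\mathrm{Sub}(S)$.

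The deduced set is empty in each of three cases: two equivalent expressions have different head symbols; some $[t<t]$ is deduced; or a variable of $\Gamma$ is equivalent to a non-variable. In the last case we use that the values of $\theta_a$ occur in neither $P$ nor $\Gamma$. In a fourth case, two equivalent variables $z,z'$ of $\Gamma$ have $\theta_b(z)\ne\theta_b(z')$, and then $[z=z']$ is refuted by $b$.

If none of the four cases arises, the argument relation between classes is acyclic. We may then assign a term to each class by recursion. A class containing $f(\bar t)$ receives $f$ applied to the values of the classes of $\bar t$. A class containing a variable $z$ of $\Gamma$ receives $\theta_b(z)$, and any other class receives an arbitrary constant. This unifies $E(S)\theta_b$, contrary to assumption. The claim follows.

\emph{Arbitrary programs.} Take a finitely failed SLD-tree for $\Gamma\theta_b$ with at most $c$ nodes. Each of its goals is reached by a set $S$ of steps, and its selected atom has a position $p$. A clause $\kappa$ gives a child of that goal exactly when $E(S\cup\{(p,\kappa)\})\theta_b$ is unifiable.

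We build the tableau along the tree, keeping the labels $[p',\kappa']$ for all $(p',\kappa')\in S$ on the current path. The set $[p,P]$ equals $U$ or one of those labels, so it can be deduced. Split it, one clause at a time, into the sets $[p,\kappa]$. If $\kappa$ gives a child, continue with that child. Otherwise finish the branch by the claim. The tableau has $O(c(c+N)^2)$ nodes.

\emph{Non-existential programs.} All goals in the SLD-tree are now ground. A \emph{failure tree} for a ground atom has that atom as its root. For each clause whose head matches the atom, it has one subtree, which is a failure tree for an atom of the instantiated body.

If a ground goal has a finitely failed SLD-tree with $n$ nodes, then one of its atoms has a failure tree with at most $n$ nodes. This follows by induction on $n$. Each child goal has an atom with such a tree. If one of these atoms is inherited from the parent goal, we are done. Otherwise their trees combine into a failure tree for the selected atom.

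So $\Gamma\theta_b$ has a failure tree with at most $c$ nodes. Label its node at position $p$ by $[p,P]$, and split this set disjointly into the sets $[p,\kappa]$. If $\kappa$ matches, then $[p,\kappa]$ is the label of the corresponding child. If it does not, let $S$ consist of $(p,\kappa)$ and the steps leading to $p$. Since $P$ is non-existential, those steps determine the ground atom at $p$, so $E(S)\theta_b$ has no unifier. Every $a\in[p,\kappa]$ has $S\subseteq S_a$. Hence $[p,\kappa]$ is included in the refuted set given by the claim, and is itself refuted. \qed
\end{proof}

Laxness enters in the fourth case above. The only way in which a derivation can tell $\theta_b$ from $\theta_a$ is by needing an equality that $\theta_b$ lacks.

\section{Bounding the cost of logic programs without existential variables}\label{sec:non}

We first give two lemmas that will also serve in Section~\ref{sec:all}. Put $\alpha=m^{-1/2}$.

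\begin{definition}
A \emph{piece} is a non-empty set $Q\subseteq U$ together with a set $s$ of sites, its \emph{core}, satisfying two conditions. Every member of $Q$ includes $s$. For each set $u$ of sites disjoint from $s$, at most $\alpha^{|u|}|Q|$ members of $Q$ include $u$.
\end{definition}

For example, $U$ is a piece with empty core. The next lemma is a form of the density-restoring partition of~\cite{GPW}.

\begin{lemma}\label{lem:dec}
Let $Q$ be a piece with core $s$, let $R\subseteq Q$, and let $0<\delta<1$. Then $R$ can be partitioned into a remainder, with fewer than $\delta|Q|$ members, and pieces with distinct cores $s'\supseteq s$, each with at least $\delta\alpha^{|s'|-|s|}|Q|$ members.

We call these pieces a \emph{$\delta$-decomposition} of $R$ in $Q$. A piece obtained from $U$ by $d$ successive $\delta$-decompositions has a core of size at most $2d\log(1/\delta)/\log m$.
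\end{lemma}

\begin{proof}
While $|R|\ge\delta|Q|$, take a maximal $s'\supseteq s$ that is included in at least $\alpha^{|s'|-|s|}|R|$ members of $R$. By maximality, those members form a piece with core $s'$. Remove them from $R$ and repeat. No core can recur.

After $d$ decompositions, a piece with core $s$ has at least $\delta^d\alpha^{|s|}|U|$ members. It has at most $m^{-|s|}|U|$ members. Comparing the two gives the bound. \qed
\end{proof}

Fix an $h$-strategy $\HH$ from $A$ to $B$. If $s$ is a subset of a choice, let $b_s$ be the partial map sending $v$ to $b(v,i)$ for $(v,i)\in s$. A piece with core $s$ is \emph{live} for $b$ if $b_s\in\HH$. Its core then contains no lift violated by $b$. Therefore
\begin{equation}\label{eq:leaf}
|X\cap Q|\le\alpha|Q|\quad\text{whenever $Q$ is live for $b$ and $X$ is refuted by $b$.}
\end{equation}

The next lemma plays the role of the full range lemmas of~\cite{GGKS,LMMPZ}. Its proof uses the hypercontractive inequality~\cite[Theorem 10.21]{OD}, in the following form. Let $Z$ be a sum of real functions, each depending on at most $j$ of a set of independent random variables that are uniform on the elements of $B$. Then $\|Z\|_q\le(q|B|)^{j/2}\|Z\|_2$ for $q\ge2$.

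\begin{lemma}\label{lem:gen}
Suppose given at most $M$ pairs $(Q,\D)$. In each pair, $Q$ is a piece with core $s$, and $\D$ is a set of disjoint pieces covering at least $\eta|Q|$ members of $Q$, where $0<\eta\le1$. Suppose that $|s\cup s'|\le h$ for each core $s'$ of a piece in $\D$. Put
\[q=\frac{\eta\sqrt m}{9h|B|^2}.\]
If $q\ge2$ and $2^q>M|B|^h$, then there is a colouring $b$ with the following property. For every pair in which $Q$ is live for $b$, some piece in $\D$ meets $Q$ and has a core $s'$ with $b_{s\cup s'}\in\HH$.
\end{lemma}

\begin{proof}
Fix a pair, and fix $f\in\HH$ whose domain consists of the elements of $A$ mentioned in $s$. Let $a$ be uniformly distributed on the members of $Q$ covered by $\D$. If $a$ lies in the piece with core $s'$, put $t(a)=s'\setminus s$. Extend $f$ to some $f_a\in\HH$ defined on exactly the elements mentioned in $s\cup s'$. For a site $e=(v,i)\in t(a)$, let $\varphi_{a,e}(b)$ be $|B|-1$ if $b(e)=f_a(v)$, and $-1$ otherwise. Consider
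\[Z(b)=\mathbb{E}_a\prod_{e\in t(a)}\bigl(1+\varphi_{a,e}(b)\bigr)=1+\sum_{j\ge1}Z_j(b),\]
where $Z_j$ collects the products of exactly $j$ of the functions $\varphi_{a,e}$. If $Z(b)\ne0$ and $b_s=f$, then $b_{s\cup s'}=f_a$ for some $a$, as required.

Let $b$ be uniformly random. Each $\varphi_{a,e}$ has mean $0$ and variance less than $|B|$. Products over different sets of sites are therefore orthogonal. With $a'$ an independent copy of $a$, we obtain
\[\|Z_j\|_2^2\le|B|^j\,\mathbb{E}_a\sum_{u\subseteq t(a),\,|u|=j}\Pr_{a'}[u\subseteq t(a')]\le\frac{(|B|h\alpha)^j}{\eta}.\]
Hypercontractivity gives $\|Z_j\|_q\le(q|B|^2h\alpha/\eta)^{j/2}=3^{-j}$. So $\|Z-1\|_q\le1/2$, and Markov's inequality gives $\Pr[Z=0]\le2^{-q}$. There are at most $M|B|^h$ possibilities for the pair and for $f$. Hence some $b$ makes $Z(b)$ non-zero for all of them. \qed
\end{proof}

\begin{proposition}\label{prop:simple}
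There is an absolute constant $m_0$ with the following property. Suppose $A\to_hB$ with $h\ge1$, and let $m\ge m_0$ satisfy $|V|\le m$ and $h,|B|\le m^{1/11}$. Put $C=m^{h/6}$. Then, for every family $\F$ of multiplicity $C$, some colouring has no simple $\F$-tableau with at most $C$ nodes.
\end{proposition}

\begin{proof}
Put $D=\lfloor\log C\rfloor+1$. We construct pieces of levels $0,\ldots,D$, starting with $U$ at level $0$. Let $Q$ have level $d<D$. At most $3C$ sets $X\in\F$ contain between one third and two thirds of $Q$. For each of them, take $(1/6)$-decompositions in $Q$ of both $Q\cap X$ and $Q\setminus X$. Their pieces have level $d+1$. Each of these decompositions covers at least one sixth of $Q$.

By Lemma~\ref{lem:dec}, every core has size at most
\[\frac{2D\log6}{\log m}\le\frac{h\log6}{3}+\frac{2\log6}{\log m}\le h\]
for large $m$. A decomposition thus has at most $(m^2+1)^h$ pieces. The total number $M$ of decompositions satisfies $\log M=O(h^2\log^2m)=O(m^{4/22}\log^2m)$.

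Apply Lemma~\ref{lem:gen} with $\eta=1/6$, pairing each piece with each of its decompositions. Here $q\ge m^{5/22}/54$, so the hypotheses hold for large $m$. Since cores only grow, we obtain a colouring $b$ for which every decomposition taken in a live piece contains a live piece.

Suppose $b$ has a simple tableau with at most $C$ nodes. Its leaves partition $U$. We show, for each $d\le D$, that some live piece of level $d$ meets at most $C/2^d$ leaves. For $d=0$, take $U$.

Given such a piece $Q$ with $d<D$, descend from the root of the tableau, always moving to a child with the larger share of $Q$. By~(\ref{eq:leaf}), we reach a label that contains at most two thirds of $Q$. The first such label $X$ contains more than one third of $Q$. No leaf meets both $Q\cap X$ and $Q\setminus X$, so one of these two sets meets at most half as many leaves as $Q$ does. Its decomposition contains a live piece, which completes the induction.

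At level $D$ we have a non-empty set that meets no leaf, a contradiction. \qed
\end{proof}

\begin{theorem}\label{thm:main}
A homomorphism-closed class $\K$ is defined by a non-existential program of polynomial cost if and only if it is non-recursive.
\end{theorem}

\begin{proof}
Let $P$ be non-existential and define $\K$, with $\cost_P(N)=O(N^k)$ for an integer $k\ge1$. Put $h=6(3rk+1)$. Suppose $A\in\K$, $B\notin\K$ and $A\to_hB$. Keep $A$ and $B$ fixed and let $m$ grow. Then $N=O(m^r)$, so Proposition~\ref{prop:tab} gives simple tableaux with $C=O(m^{3rk})$. For large $m$ this is at most $m^{h/6}$, contradicting Proposition~\ref{prop:simple}. So $\K$ is closed under $\to_h$, and is therefore non-recursive.

Conversely, consider a clause $\mathtt{goal}\gets F_1,\ldots,F_n$, and let $\bar x_i$ list the variables of $F_1,\ldots,F_i$. Using new predicates $\mathtt{p}_i$, replace it by
\begin{align*}
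\mathtt{query}(g)&\gets\mathtt{p}_0(g,g)\\
\mathtt{p}_i(\mathtt{cons}(F_{i+1},l),g,\bar x_i)&\gets\mathtt{p}_{i+1}(g,g,\bar x_{i+1})&&(i<n)\\
\mathtt{p}_i(\mathtt{cons}(y,l),g,\bar x_i)&\gets\mathtt{p}_i(l,g,\bar x_i)&&(i<n)\\
\mathtt{p}_n(l,g,\bar x_n)&\gets
\end{align*}
These clauses are non-existential, and their whole SLD-tree has $O(N^n)$ nodes. Do the same for each of the finitely many clauses that determine $\K$. \qed
\end{proof}

The classes of Examples~\ref{ex:gc} and~\ref{ex:ps} have polynomial cost by Theorem~\ref{thm:upper}. We can now measure what is lost when existential variables are forbidden.

\begin{theorem}\label{thm:rates}
Every non-existential program that defines the class of GC has cost $N^{\Omega(\log N)}$, and one such program has cost $N^{O(\log N)}$. Every non-existential program that defines the class of PS has cost $2^{N^{\Omega(1)}}$.
\end{theorem}

\begin{proof}
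In both cases $B$ has elements $0$ and $1$, with facts $\mathtt{source}(1)$ and $\mathtt{target}(0)$. For GC it has all edges except $\mathtt{edge}(1,0)$. For PS it has all rules except $\mathtt{rule}(1,1,0)$. In neither case does $B$ belong to the class. We describe an $h$-strategy by saying how to answer $h$ successive requests for the images of distinct elements. The resulting partial maps form $\HH$.

For GC, let $h=\lfloor\log m\rfloor-2$. Let $A$ be a path with $2^{h+1}$ edges, from a source to a target. Maintain an interval, initially the whole path. Answer $1$ at or before its left end, and $0$ at or after its right end. A requested element inside the interval becomes a new end, chosen so as to keep the longer part, and is answered accordingly. After $h$ requests the interval still has length at least $2$, so no edge is sent to $(1,0)$. Thus $A\to_hB$. As $N=O(m^3)$, Propositions~\ref{prop:tab} and~\ref{prop:simple} give $(\cost_P(N)+N)^3=\Omega(m^{h/6})$. The lower bound follows because $\cost_P$ is monotone.

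For PS, let $h=\lfloor m^{1/11}\rfloor$. The structure $A$ has layers $0,\ldots,h$, each consisting of $h+1$ \emph{gadgets}. A gadget in layer $0$ is a single source, which is also its output. A gadget in a later layer has elements $c_1,\ldots,c_h$ and output $c_h$. Its facts are $\mathtt{rule}(o_0,o_1,c_1)$ and $\mathtt{rule}(c_{j-1},o_j,c_j)$ for $2\le j\le h$, where $o_0,\ldots,o_h$ are the outputs of the previous layer. The target is the output of one gadget in layer $h$. Every element is reachable, so $A$ is in the class.

Maintain a \emph{current} gadget, none of whose elements has been requested. Initially this is the gadget of the target. Answer $1$ in all gadgets that have never been current. When an element of the current gadget is requested, choose a gadget in the previous layer with no requested element, say with output $o_i$. Assign $0$ to the elements $c_j$ of the current gadget with $j\ge i$, and $1$ to its other elements. Use these values for this and all later requests. Then make the chosen gadget current.

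The output of a gadget that has been current can only be answered by $0$. So each rule whose conclusion is answered by $0$ has a premise that can only be answered by $0$. Layer $0$ is not reached before the last request, so sources are answered by $1$. Thus $A\to_hB$. Here $|V|=O(h^3)$ and $N=O(m^4)$, and the two propositions give the bound as before.

For the upper bound we use Savitch's method~\cite{Sav}, with $\mathtt{mem}$ as in Example~\ref{ex:holds}:\\
$\mathtt{path(k,x,x,g)}\gets$\\
$\mathtt{path(0,x,y,g)}\gets\mathtt{mem(edge(x,y),g)}$\\
$\mathtt{path(s(k),x,y,g)}\gets\mathtt{mid(k,x,y,g,g)}$\\
$\mathtt{mid(k,x,y,cons(edge(u,z),l),g)}\gets\mathtt{path(k,x,z,g),\ path(k,z,y,g)}$\\
$\mathtt{mid(k,x,y,cons(w,l),g)}\gets\mathtt{mid(k,x,y,l,g)}$\\
With the numeral $k$ as its first argument, $\mathtt{path}$ holds exactly when there is a path with at most $2^k$ edges. Compute $k=\lceil\log N\rceil$ by repeatedly halving the list, and enumerate sources and targets as in Theorem~\ref{thm:main}. The whole coinductive tree has $N^{O(\log N)}$ nodes. If there is a proof, this tree contains one. If there is none, then always selecting an unprovable atom among those just introduced gives a finitely failed SLD-tree of no greater size. \qed
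\end{proof}

\section{Bounding the cost of arbitrary logic programs}\label{sec:all}

With existential variables, a tableau can use a label many times, so its leaves need not partition $U$. Our argument must then be able to move back up a branch, forgetting sites as it does so. That is why we require a hereditary strategy. The removal of remainders below follows the treatment of dag-like protocols in~\cite{GGKS}. The additional difficulty is that the family of labels is not small, and that splits may be nested deeply.

\begin{proposition}\label{prop:general}
Let $e\ge1$ be an integer, put $w=2(5e+1)(3e+1)$, and suppose $A\Rightarrow_hB$ with $h\ge2w$. Let $m$ be sufficiently large in terms of $A$, $B$ and $h$, and put $C=m^e$. Then, for every family $\F$ of multiplicity $C$, some colouring has no $\F$-tableau with at most $C$ nodes.
\end{proposition}

\begin{proof}
Let $\HH$ be a hereditary $h$-strategy, and put
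\[\rho=m^{1/5},\qquad\eta=\frac1{20\rho},\qquad T=2C,\qquad\delta=\frac1{480\rho C^3}.\]

\emph{The pieces.} Start with $U$ at level $0$, and let $Q$ be a piece of level $d\le5e$. At most $3\rho C$ members of $\F$ contain $|Q|/(3\rho)$ or more members of $Q$. A \emph{cell} of $Q$ is a set $K$ with $|K|\ge|Q|/\rho$ that is obtained from $Q$ by at most $\rho$ operations, each intersecting with or subtracting one of those sets. There are at most $(6\rho C+1)^\rho$ cells.

Fix a cell $K$. Call $X\in\F$ \emph{popular} if $|X\cap K|\ge|K|/3$. A \emph{region} is a set $(K\cap Y)\setminus X$, with $Y$ popular and $X$ popular or empty. There are at most $12C^2$ regions.

We define $K=W_0\supseteq W_1\supseteq\cdots\supseteq W_T$. At stage $t\ge1$, take a $\delta$-decomposition of $R\cap W_{t-1}$ in $Q$ for each region $R$. Obtain $W_t$ by removing all their remainders from $W_{t-1}$. In total we remove at most $12C^2T\delta|Q|\le|K|/20$ choices. The pieces of these decompositions, over all cells, regions and stages, are the \emph{children} of $Q$. They have level $d+1$.

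For large $m$ we have $\delta\ge m^{-(3e+1)}$. So all cores have size at most $w$, by Lemma~\ref{lem:dec}. As there are boundedly many levels, the numbers of pieces and of decompositions are both $2^{O(\rho\log m)}$.

\emph{The colouring.} Apply Lemma~\ref{lem:gen} to all pairs consisting of a piece, of any level, and a decomposition, anywhere in the construction, that covers a fraction $\eta$ or more of it. Here $q=\Omega(m^{3/10})$, so the hypotheses hold for large $m$. Fix the resulting colouring $b$. Since $\HH$ is hereditary, any such decomposition paired with a live piece itself contains a live piece.

Call a subset of $U$ \emph{visible} if it contains a fraction $\eta$ or more of some live piece in the construction. Supersets of visible sets are visible, and the empty set is not. For a region $R$ of a cell of $Q$, the decomposition at stage $t$ covers $R\cap W_t$. Hence, for $1\le t\le T$,
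\begin{equation}\label{eq:child}
\text{if $R\cap W_t$ is visible, then $Q$ has a live child included in $R\cap W_{t-1}$.}
\end{equation}

Suppose $b$ has a tableau with at most $C$ nodes. We prove the following claim.

\smallskip\noindent
\emph{Claim. Let $Q$ be a live piece of level $d$, and let $v$ be a node whose subtree has at most $C/\rho^d$ nodes. Then $Q\setminus X$ is visible for some label $X$ on the path from the root to $v$.}
\smallskip

Applied to $U$ and the root, the claim says that the empty set is visible, which is the desired contradiction. We prove it by induction on the size of the subtree. Its hypothesis implies $d\le5e$, so the children of $Q$ have been constructed.

\emph{Choosing a branch.} Call a node in the subtree of $v$ \emph{big} if its own subtree has more than $C/\rho^{d+1}$ nodes. Let $\ell(u)$ count the big nodes in the subtree of $u$ that have no big child. Their subtrees are disjoint, so $\ell(v)<\rho$.

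We descend from $v$, maintaining a set $K$, initially $Q$. At the current node $u$ we require $|K|\ge\ell(u)|Q|/\rho$. At a node that does not have two big children, move to a child with the largest subtree and leave $K$ unchanged. At a split $u$ with two big children, there are two possibilities.
\begin{itemize}
\item If neither child's label contains a third of $K$, stop. The label of $u$ then contains less than two thirds of $K$.
\item Otherwise, let the child $u'$ have a label $X$ containing at least a third of $K$, and let $u''$ be the other child. Either move to $u'$ and replace $K$ by $K\cap X$, or move to $u''$ and replace $K$ by $K\setminus X$. Since $\ell(u)=\ell(u')+\ell(u'')$, one of these moves preserves the requirement, and we make that move.
\end{itemize}
If we reach a leaf, we stop there.

The set $K$ changes fewer than $\rho$ times, and only on a move to a node with $\ell\ge1$. So the final $K$ is a cell of $Q$. From now on, popularity, regions and the sets $W_t$ refer to this cell.

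Let $X_0,\ldots,X_n$ be the labels from the root to the node where we stopped, with $v$ at index $k$. Each index $j>k$ is of at least one of two types:
\begin{itemize}
\item[(a)] $K\cap X_{j_1}\cap X_{j_2}\subseteq X_j$ for some $j_1,j_2<j$;
\item[(b)] node $j$ is a child of a split, and its sibling is not big.
\end{itemize}
Indeed, deductions give type (a). So do splits with two big children, by the way we changed $K$. All other splits give type (b).

The label $X_n$ contains less than nine tenths of $K$. If node $n$ is a leaf, this follows from~(\ref{eq:leaf}), since $\alpha\rho<9/10$. Let $i$ be the least index with $|X_i\cap K|<9|K|/10$. Then $W_T\setminus X_i$ has at least $|K|/20\ge\eta|Q|$ members, so it is visible.

\emph{Moving up the branch.} Suppose $k<j\le i$ and $W_t\setminus X_j$ is visible, where $t\ge2$, and $t=T$ if $j=i$. We show that $W_{t-2}\setminus X_{j'}$ is visible for some $j'<j$.

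First observe that, if $j$ has type (b) and its sibling has label $Z$, it suffices to find a live child $Q''$ of $Q$ included in $Z\cap W_{t-2}$. The induction hypothesis applies to $Q''$ and the sibling. It makes $Q''\setminus X$ visible for some label $X$ on the path to the sibling. As $Q''\setminus Z$ is empty, we have $X=X_{j'}$ for some $j'<j$. Then $W_{t-2}\setminus X_{j'}$ includes $Q''\setminus X$, so it is visible.

Suppose $X_j$ is popular. Then $K\setminus X_j$ is a region, and~(\ref{eq:child}) gives a live child $Q'\subseteq W_{t-1}\setminus X_j$. If $j$ has type (a), at least half of $Q'$ lies outside $X_{j_1}$, or at least half lies outside $X_{j_2}$, and we are done. If $j$ has type (b) and at least half of $Q'$ lies outside $X_{j-1}$, we are again done. Otherwise half of $Q'$ lies in $R=(K\cap X_{j-1})\setminus X_j$. This is a region because $j-1<i$, and it is included in $Z$. As $R\cap W_{t-1}$ is visible, (\ref{eq:child}) supplies $Q''$.

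Suppose instead that $X_j$ is not popular. Then $j=i$ and $t=T$. The index cannot have type (a), for then $X_j$ would contain eight tenths of $K$. So it has type (b), and $Z$ contains more than $9/10-1/3$ of $K$. Thus $K\cap Z$ is a region, and $Z\cap W_T$ has at least $|K|/2$ members, so is visible. Again~(\ref{eq:child}) supplies $Q''$.

Starting from $j=i$ and $t=T$, repeat this step until $j\le k$. As $i<C$ and $T=2C$, we have $t\ge2$ whenever a step is needed. We end with a visible set $W_t\setminus X_j\subseteq Q\setminus X_j$ with $j\le k$, which proves the claim. \qed
\end{proof}

\begin{theorem}\label{thm:pebble}
If a homomorphism-closed class $\K$ is defined by a logic program of polynomial cost, then $\K$ is closed under $\Rightarrow_h$ for some $h$.
\end{theorem}

\begin{proof}
Let $\cost_P(N)=O(N^k)$ for an integer $k\ge1$. Put $e=3rk+1$ and $h=4(5e+1)(3e+1)$. Suppose $A\in\K$, $B\notin\K$ and $A\Rightarrow_hB$. For large $m$, Proposition~\ref{prop:tab} gives a family and tableaux with $C\le m^e$. This contradicts Proposition~\ref{prop:general}. \qed
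\end{proof}

\begin{corollary}\label{cor:csp}
Let $\K_B$ be the class of structures with no homomorphism to a fixed structure $B$. Then $\K_B$ is defined by a logic program of polynomial cost if and only if it is a Datalog class. It is defined by a non-existential program of polynomial cost if and only if it is non-recursive.
\end{corollary}

\begin{proof}
If $\K_B$ has a program of polynomial cost, it is closed under some $\Rightarrow_h$ by Theorem~\ref{thm:pebble}. Since $B\notin\K_B$, no $A\in\K_B$ satisfies $A\Rightarrow_hB$. So $\K_B$ is a Datalog class, by the second fact in Section~\ref{sec:back}. The converse is Theorem~\ref{thm:upper}. The last assertion is Theorem~\ref{thm:main}. \qed
\end{proof}

\begin{example}
Non-2-colourability of graphs is a Datalog class that is not non-recursive. It therefore has a program of polynomial cost, and every such program has an existential variable. Unsolvability of systems of linear equations modulo~$2$, with three unknowns in each equation, is decidable in polynomial time but is not a Datalog class~\cite{FV}. It therefore has no logic program of polynomial cost.
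\end{example}

\section{Conclusions}

The division between existential and non-existential programs in~\cite{KP16} is a division of computational power. For homomorphism-closed properties of lists of facts over unknown constants, non-existential programs achieve polynomial cost only on finite unions of conjunctive queries. One existential variable extends this to all of Datalog, and the saving can be exponential. Any number of existential variables leaves a program of polynomial cost within the reach of pebble games.

Both limits have a category theoretic form. The relations $\to_h$ and $\Rightarrow_h$ express the existence of co-Kleisli maps for the Ehrenfeucht--Fra\"{\i}ss\'e comonad and the pebbling comonad, respectively~\cite{ADW,AS}. Our lower bounds attach the first comonad to non-existential programs of polynomial cost, and the second to arbitrary programs of polynomial cost.

Two questions remain. Outside constraint satisfaction, we have a sufficient condition and a necessary condition for polynomial cost with existential variables, but no exact characterisation. Also, our lower bounds concern trees. They do not cover tabled evaluation, and it would be interesting to know what existential variables add when failed subgoals can be shared.

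\end{document}
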